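# Sharp convergence rates of fixed matrix iterations for linear inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** The fixed matrix iteration of Dax computes the smallest correction $y^*$ for which a system $Ax\ge b-y^*$ is solvable. Dax proved that the computed corrections converge to $y^*$. This paper determines how fast. For every nonzero matrix $A$ we find the exact contraction factor of the objective error, in the worst case over $b$ and the starting point. We then consider random $m\times n$ systems with $n/m\to\alpha\in(0,1/2)$, whose entries are independent and follow a sufficiently regular symmetric law, such as the uniform or the normal law. Here the worst-case factor tends to one. Nevertheless, with high probability, the error from every starting point is reduced in $k$ steps by the factor $C(\rho_\alpha+\varepsilon)^k$, where $\rho_\alpha=\frac12+\sqrt{\alpha(1-\alpha)}$ and $C$ does not depend on the dimensions. The number $\rho_\alpha$ cannot be lowered. On these systems Dax's hybrid algorithm, started at the origin, finds the solution in its first iteration with probability tending to one.

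**Keywords** Linear inequalities · Inconsistent systems · Least deviation problem · Fixed matrix iterations · Exact rate of convergence · Random matrices

## 1 Introduction

Let $A\ne0$ be a real $m\times n$ matrix, let $b\in\mathbb R^m$, and let $\|\cdot\|$ denote the Euclidean norm. A least squares solution of the possibly inconsistent system $Ax\ge b$ is a solution of the problem

$$\text{minimize}\quad F(x)=\|(b-Ax)_+\|^2. \tag{1.1}$$

The minimum $F^*$ is attained. All minimizers $x^*$ give the same correction vector $y^*=(b-Ax^*)_+$, which is the projection of $b$ on the cone

$$\mathbb Y=\{w \mid A^Tw=0,\ w\ge0\}.$$

A point $x$ solves (1.1) exactly when $(b-Ax)_+\in\mathbb Y$. With slack variables the problem reads

$$\text{minimize}\quad\|Ax-z-b\|^2\quad\text{subject to}\quad z\ge0. \tag{1.2}$$

See Dax [4] for these facts. His fixed matrix iteration minimizes (1.2) over $x$ and $z$ in turn, and needs only one factorization of $A$. Theorem 1 of [4] states that the corrections $y_k=(b-Ax_k)_+$ tend to $y^*$, and hence that $Ax_k-z_k=b-y_k$ tends to $b-y^*$. A linear rate is supported there by an informal argument and by experiments on random systems. Lei [12] later treated inexact solutions of the subproblems.

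The iteration is an instance of alternating projections between two polyhedra, so general results apply to it. Convergence of the projections follows from Cheney and Goldstein [3], and a linear rate from Bauschke and Borwein [2] or Luo and Tseng [13]. Necoara, Nesterov and Glineur [14] bound the rates of descent methods on problems such as (1.2) by Hoffman constants.

The closest worst-case result is that of Nishihara, Jegelka and Jordan [15]. They bound the error of the iterates, for polyhedra that need not meet, through a regularity constant. They then bound this constant by the smallest Friedrichs angle between two faces. For subspaces the Friedrichs angle gives the exact worst case, by Kayalar and Weinert [10]. For inequalities the angle bound can be arbitrarily pessimistic, as an example in Section 2 shows. A recent preprint [22] gives sharp estimates for block Gauss–Seidel methods, and relates contraction for all right-hand sides to strong convexity modulo a kernel. No such property is assumed below.

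Less is known about random systems. Oymak, Recht and Soltanolkotabi [16] obtain dimension-free rates for recovering a planted signal, up to the noise level. Paquette et al. [17] give an average-case analysis for linear least squares. For inconsistent inequalities the difficulty is that the rows which govern the rate are selected by the solution, and so depend on all the data. The corresponding Hessians have been studied for the perceptron model by the replica method [6] and by simulation [9].

The present paper strengthens Dax's theorem in two ways. The first needs no additional assumption. We define a number $\rho(A)<1$ by finitely many eigenvalue problems with sign conditions, and prove that

$$\|y_k-y^*\|^2\le F(x_k)-F^*\le\rho(A)^{2k}\,\bigl(F(x_0)-F^*\bigr)$$

for all $b$, $x_0$ and $k$. For every $A$ there is a run on which both inequalities are equalities for all $k$.

The second concerns the random model of Section 3, which includes the uniform distribution specified in [4]. When $n/m\to\alpha\in(0,1/2)$, we show that $\rho(A)\to1$ in probability. So no estimate that holds for all $b$ can give a dimension-free rate. Yet for a random $b$, with high probability, the rate is

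$$\rho_\alpha=\tfrac12+\sqrt{\alpha(1-\alpha)}, \tag{1.3}$$

up to an arbitrarily small error. The upper bound holds from the first iteration and for all starting points at once, with a constant independent of the dimensions.

Section 2 treats the worst case and Section 3 treats random systems. Section 4 draws consequences for the hybrid algorithm of [4] and for a doubled step.

## 2 Fixed matrix iterations

Given $x_k$, put $r_k=b-Ax_k$, $y_k=(r_k)_+$ and $z_k=(-r_k)_+$. Iteration $k=0,1,\dots$ has two steps.

**Step 1:** Find a vector $d_k$ that minimizes $\|Ad-y_k\|$.

**Step 2:** Set $x_{k+1}=x_k+d_k$.

If $P$ is the orthogonal projector on $\mathrm{Range}(A)$, then

$$r_{k+1}=r_k-Py_k. \tag{2.1}$$

We measure the error by $\Delta_k=(F(x_k)-F^*)^{1/2}$. For an index set $J$, let $\mathbb Y_J$ consist of the vectors of $\mathbb Y$ whose support is contained in $J$. Otherwise a subscript $J$ selects rows, and $P_{JJ}$ denotes a principal submatrix.

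Let $r^*$ be the residual of a minimizer. For $w\in\mathbb Y$ we have $w^Tr_k=w^Tr^*$. Taking $w=y^*$ gives $(y^*)^Ty_k\ge(y^*)^Tr_k=\|y^*\|^2$, and therefore

$$\|y_k-y^*\|\le\Delta_k. \tag{2.2}$$

If $J=\operatorname{supp}y_k$ and $w\in\mathbb Y_J$, then $w^Ty_k=w^Tr^*\le w^Ty^*$. Thus

$$2w^Ty_k\le\|w\|^2+F^*\qquad(w\in\mathbb Y_J). \tag{2.3}$$

Call a number $\lambda>0$ **admissible** if there are an index set $J$, a vector $u\neq0$ supported in $J$, and a vector $w\in\mathbb Y_J$ such that

$$P_{JJ}u_J=\lambda u_J\quad\text{and}\quad w+u\ge0. \tag{2.4}$$

There are finitely many admissible numbers. They lie in $(0,1]$ and include the nonzero diagonal entries of $P$. Let $\lambda(A)$ be the smallest one, and define

$$\rho(A)=1-\lambda(A).$$

In the rest of this section we abbreviate these numbers to $\lambda$ and $\rho$. When $\mathbb Y=\{0\}$, $\lambda$ is the least Pareto eigenvalue of $P$ in the sense of [19]. The next lemma is an error bound of Hoffman type; see [18] for related descriptions of such constants.

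**Lemma 1** *If $y\ge0$ is supported in $J$, then $\lambda\operatorname{dist}(y,\mathbb Y_J)^2\le\|Py\|^2$.*

*Proof* Let $\lambda_0$ be the infimum of $\|Py\|^2/\operatorname{dist}(y,\mathbb Y_J)^2$ over all $J$ and all $y\ge0$ supported in $J$ with $y\notin\mathbb Y$. It suffices to show that $\lambda_0$ is admissible.

Take a minimizing sequence $y^j=w^j+u^j$, where $w^j$ is the projection of $y^j$ on $\mathbb Y_J$. After scaling and passing to a subsequence, we may assume that $\|u^j\|=1$, that $u^j\to u$, and that neither $J$ nor $\operatorname{supp}w^j$ depends on $j$.

Each $u^j$ lies in the polar cone of $\mathbb Y_J$ and is nonnegative outside $\operatorname{supp}w^1$. It is also orthogonal to $w^1$, because $w^j\pm tw^1\in\mathbb Y_J$ for small $t$. These three properties pass to $u$. For large $t$ the vector $y=tw^1+u$ is therefore nonnegative, and its projection on $\mathbb Y_J$ is $tw^1$. Its quotient is $\|Pu\|^2=\lambda_0$, so the infimum is attained. Since $y\notin\mathbb Y$, we have $\lambda_0>0$.

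Replacing $J$ by $\operatorname{supp}y$ cannot increase the quotient, so assume that $J=\operatorname{supp}y$. Write again $y=w+u$, with $w$ the projection on $\mathbb Y_J$. On the space of vectors supported in $J$, the differentiable function

$$v\mapsto\|Pv\|^2-\lambda_0\operatorname{dist}(v,\mathbb Y_J)^2$$

has a local minimum at $y$. Its gradient vanishes there, and $Py=Pu$, so $(Pu)_J=\lambda_0u_J$. This is (2.4). □

Lemma 1 controls the minimization over $x$. To gain the same factor from the minimization over $z$, we use the following splitting.

**Lemma 2** *Suppose that $\rho>0$. Every $y\ge0$ can be written as $y=\rho p+\lambda w$, where $p\ge0$, $w\in\mathbb Y$, and*

$$\rho\|p-Pp\|^2+\lambda\|w\|^2\le\|y\|^2. \tag{2.5}$$

*Proof* Let $w$ be the point nearest to $y$ in the closed convex set $\{w\in\mathbb Y\mid\lambda w\le y\}$, which contains $0$. Put $p=(y-\lambda w)/\rho$ and $J=\operatorname{supp}p$. If $w'\in\mathbb Y_J$, then $w+t(w'-w)$ belongs to the same set for small $t>0$, since

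$$y-\lambda\bigl(w+t(w'-w)\bigr)=\rho p-\lambda tw'+\lambda tw\ge0.$$

Hence $(y-w)^T(w'-w)\le0$. As $y-w=\rho(p-w)$, it follows that $\|p-w\|\le\|p-w'\|$. Lemma 1 now gives $\lambda\|p-w\|^2\le\|Pp\|^2$. Substituting this in the identity

$$\|y\|^2=\rho\|p\|^2+\lambda\|w\|^2-\rho\lambda\|p-w\|^2$$

proves (2.5). □

**Theorem 1** *Let $A\ne0$. For every $b$ and $x_0$ we have $\Delta_{k+1}\le\rho\Delta_k$, and there is a solution $x^*$ of (1.1) such that, for all $k\ge0$,*

$$\|y_k-y^*\|\le\Delta_k,\qquad\sqrt\lambda\,\|A(x_k-x^*)\|\le\Delta_k,\qquad\Delta_k\le\rho^k\Delta_0. \tag{2.6}$$

*Moreover, there is a vector $b$ for which the run from $x_0=0$ has $\Delta_0=1$ and gives equality throughout (2.6), for all $k$.*

*Proof* Put $\gamma=\|Py_k\|$ and $v=y_k-Py_k$. By (2.3), $\Delta_k\le\|y_k-w\|$ for all $w\in\mathbb Y_J$, where $J=\operatorname{supp}y_k$. So Lemma 1 gives $\gamma^2\ge\lambda\Delta_k^2$, and

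$$\|v\|^2-F^*=\Delta_k^2-\gamma^2\le\rho\Delta_k^2. \tag{2.7}$$

By (2.1), $y_{k+1}=(v-z_k)_+$. Thus $y_{k+1}\le v$ on the support of $y_{k+1}$, and in particular $\Delta_{k+1}^2\le\Delta_k^2-\gamma^2$. We claim that

$$\Delta_{k+1}^2\le\rho\,(\Delta_k^2-\gamma^2). \tag{2.8}$$

If $\rho=0$, then (2.7) gives $\Delta_{k+1}=0$. Otherwise split $y_{k+1}=\rho p+\lambda w$ by Lemma 2. Both $p$ and $w$ are supported in $\operatorname{supp}y_{k+1}$. Since $Pv=0$,

$$2p^Ty_{k+1}\le2p^Tv=2(p-Pp)^Tv\le\|p-Pp\|^2+\|v\|^2.$$

Also, (2.3) gives $2w^Ty_{k+1}\le\|w\|^2+F^*$. Add these inequalities with the weights $\rho$ and $\lambda$, and use (2.5). The result is

$$2\|y_{k+1}\|^2\le\|y_{k+1}\|^2+\rho\|v\|^2+\lambda F^*,$$

which is (2.8). Together, (2.7) and (2.8) give $\Delta_{k+1}\le\rho\Delta_k$.

By (2.8) and the Cauchy–Schwarz inequality,

$$\Delta_{k+1}+\sqrt\lambda\,\gamma\le\sqrt\rho\,\sqrt{\Delta_k^2-\gamma^2}+\sqrt\lambda\,\gamma\le\Delta_k.$$

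Since $\gamma=\|A(x_{k+1}-x_k)\|$, summation yields

$$\sqrt\lambda\sum_{j\ge k}\|A(x_{j+1}-x_j)\|\le\Delta_k.$$

Hence $Ax_k$ converges to a point $Ax^*$, and $F(x^*)=F^*$. With (2.2), this proves (2.6).

For the last assertion, take $J,u,w$ as in (2.4), scaled so that $\|u\|=1$. The vector $h=Pu/\lambda$ satisfies $h_J=u_J$ and $\|h\|^2=1/\lambda$. Also $w^Tu=w^Th=0$. Let $z_i=0$ for $i\in J$ and $z_i=|h_i|$ otherwise, and set $b=w-z+h$. For $0\le t\le1$,

$$(w-z+th)_+=w+tu\quad\text{and}\quad P(w+tu)=t\lambda h.$$

It follows that $r_k=w-z+\rho^kh$ and $y_k=w+\rho^ku$. Thus $y^*=w$, and every quantity in (2.6) equals $\rho^k$. □

For $x_0=0$ the theorem gives $\|y_k-y^*\|\le\rho^k\|b\|$, with no condition number in front.

The angle bound of [15, Corollary 5] amounts here to dropping the sign condition in (2.4). To see the difference, let $A$ have the rows $(1,0)$, $(1,\delta)$ and $(0,1)$, with $0<\delta\le1$. For $J=\{1,2\}$ the matrix $P_{JJ}$ is nonsingular, and the test vector $(1,-1)$ shows that it has an eigenvalue at most $\delta^2/2$. So the angle bound is at least $1-\delta^2/2$. However, $\mathrm{Range}(A)$ contains $(1,1+\delta,1)^T$. This implies $\mathbb Y=\{0\}$ and $\|Pu\|^2\ge\|u\|^2/6$ for $u\ge0$. Hence $\rho(A)\le5/6$ for every $\delta$.

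## 3 Random systems

From now on the entries of $A$ and $b$ are independent copies of a fixed random variable. We assume that this variable is symmetric about zero, has a bounded density, and is a Lipschitz function of a standard normal variable. The normal law and the uniform law on $[-1,1]$ are examples. By scaling we may take the variance to be one. We let $m\to\infty$ with $n/m\to\alpha\in(0,1)$, $\alpha\ne1/2$.

Almost surely, any $n$ rows of $A$ are linearly independent. Write $P=QQ^T$, where $Q$ has $n$ orthonormal columns, and define

$$\mu(K)=\lambda_{\min}(Q_K^TQ_K)=\min_{x\ne0}\frac{\|A_Kx\|^2}{\|Ax\|^2}.$$

This number is nondecreasing in $K$. Put

$$g(\beta)=\Bigl(\sqrt{\beta(1-\alpha)}-\sqrt{\alpha(1-\beta)}\Bigr)^2,\qquad\lambda_\alpha=g(1/2)=1-\rho_\alpha.$$

We use three published results.

**(R1)** The smallest singular value of $A$, divided by $\sqrt m$, tends to $1-\sqrt\alpha$ in probability [1].

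**(R2)** Let $K$ be deterministic, with $|K|/m\to\beta\in(0,1)$ and $\beta\ne\alpha$. Then the smallest positive eigenvalue of $Q_K^TQ_K$ tends to $g(\beta)$ in probability.

This is the edge of Wachter's law [20], and the statement follows from Han, Pan and Zhang [8, Theorem 2.1]. Indeed, the eigenvalue equals $1/(1+\theta)$, where $\theta$ is the largest root of $\det(\theta A_K^TA_K-A_{K^c}^TA_{K^c})=0$. Their moment conditions hold because the entries are symmetric and have all moments.

**(R3)** An $L$-Lipschitz function of the entries, in the Euclidean norm, deviates by $t$ or more from its mean, or from its median, with probability at most $2\exp(-c_0t^2/L^2)$. Here $c_0>0$ depends only on the law. This is Gaussian concentration [11].

**Lemma 3** *Let $\alpha<1/2$ and $0<\varepsilon<\lambda_\alpha$. There are $\eta_0,c_1>0$ such that, for large $m$, every deterministic $K$ with $\bigl||K|-m/2\bigr|\le\eta_0m$ satisfies*

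$$\Pr\{|\mu(K)-\lambda_\alpha|>\varepsilon\}\le e^{-c_1m}.$$

*Proof* Choose $\eta_0<1/2-\alpha$ so that $|g(1/2\pm\eta_0)-\lambda_\alpha|<\varepsilon$. By monotonicity, it suffices to bound the lower tail when $|K|=\lfloor(1/2-\eta_0)m\rfloor$ and the upper tail when $|K|=\lceil(1/2+\eta_0)m\rceil$. For $0<t<1$ the function

$$f_t(A)=\min_{\|x\|=1}\bigl(\|A_Kx\|-\sqrt t\,\|Ax\|\bigr)$$

is $2$-Lipschitz and has the sign of $\mu(K)-t$.

In the first case take $t=\lambda_\alpha-\varepsilon$. By (R1) and (R2), the median of $f_t$ is at least a positive multiple of $\sqrt m$. In the second case take $t=\lambda_\alpha+\varepsilon$; then the median is at most a negative multiple of $\sqrt m$. Now apply (R3). □

The lemma concerns sets chosen in advance. We pass to sets chosen by the data by counting orientations of the inequalities. This device goes back to Wendel [21]; see also [5]. Let $S$ range over the $2^m$ diagonal matrices with diagonal entries $\pm1$. The pair $(SA,Sb)$ has the same law as $(A,b)$. It has the same numbers $\mu(K)$, and its projector is $SPS$. An event is called **invariant** if it is unchanged by all these substitutions.

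For $|J|>n$, let $x^J$ minimize $\|A_Jx-b_J\|$, and write

$$r^J=b-Ax^J=(I-W)b.$$

The matrix $W$ depends only on $A$ and $J$. For $i\notin J$ we have $W_{ii}=0$. For $i\in J$, with $a_i^T$ the $i$th row of $A$,

$$1-W_{ii}=1-a_i^T(A_J^TA_J)^{-1}a_i=\min_{x\ne0}\frac{\|A_{J\setminus\{i\}}x\|^2}{\|A_Jx\|^2}\ge\mu(J\setminus\{i\})>0. \tag{3.1}$$

Let $G_J$ be the event that $r^J$ is positive on $J$ and negative outside $J$.

**Lemma 4** *On $G_J$ the point $x^J$ solves (1.1) and $\operatorname{supp}y^*=J$. For any family of sets $J$ with $|J|>n$, and any invariant events $B_J$,*

$$\Pr\Bigl(\bigcup_J(G_J\cap B_J)\Bigr)=2^{-m}\sum_J\Pr(B_J). \tag{3.2}$$

*Proof* On $G_J$ the normal equations for $x^J$ read $A^T(r^J)_+=0$. This proves the first assertion. Since $y^*$ is unique, the events $G_J$ are disjoint.

By (3.1), $r^J$ almost surely has no zero entry. Replacing $(A,b)$ by $(SA,Sb)$ replaces $r^J$ by $Sr^J$. Hence exactly one $S$ moves the data into $G_J$. Averaging over $S$ gives $\Pr(G_J\cap B_J)=2^{-m}\Pr(B_J)$. □

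Remote starting points require an auxiliary bound on the angle between a random subspace and the orthant. For normal entries, bounds of this type come from Gordon's theorem [7]. In our model another count of signs supplies what is needed.

**Lemma 5** *Let $M=I-P$ if $\alpha<1/2$, and $M=P$ if $\alpha>1/2$. Let $0<\varepsilon<\lambda_\alpha$. With probability tending to one,*

$$y^TMy\ge(\lambda_\alpha-\varepsilon)\|y\|^2\quad\text{for all }y\ge0.$$

*If $\alpha<1/2$, the probability of failure is exponentially small in $m$.*

*Proof* For a symmetric matrix $H$, let $\sigma(H)$ be the minimum of $y^THy$ over nonnegative unit vectors. Suppose first that every $H_{JJ}$ has simple eigenvalues, and that its eigenvectors $u$, extended by zeros, satisfy $(Hu)_i\ne0$ for $i\notin J$.

Let $y$ attain $\sigma(SHS)<t$, and put $J=\operatorname{supp}y$ and $u=Sy$. Then $u_J$ is a local minimizer of the Rayleigh quotient of $H_{JJ}$. So it is an eigenvector for $\lambda_{\min}(H_{JJ})$, and this eigenvalue is less than $t$. Furthermore $S_{ii}u_i>0$ on $J$, while optimality gives $S_{ii}(Hu)_i\ge0$ outside $J$. Thus $J$ determines $u$ up to sign, and $u$ determines $S$. Each set $J$ therefore accounts for at most two matrices $S$.

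The matrices $H$ just considered are dense. Indeed, simplicity of the eigenvalues is an open dense condition, and $(Hu)_i\ne0$ can then be achieved by a small change outside $H_{JJ}$. For an arbitrary $H$, choose $\delta>0$ so that $\sigma(SHS)<t$ implies $\sigma(SHS)<t-2\delta$. Apply the count at level $t-\delta$ to such a matrix within distance $\delta$ of $H$. This gives the same bound on the number of matrices $S$ for $H$. Taking $H=M$ and averaging, we obtain

$$\Pr\{\sigma(M)<t\}\le2^{1-m}\sum_{J\ne\emptyset}\Pr\{\lambda_{\min}(M_{JJ})<t\}.$$

Set $t=\lambda_\alpha-\varepsilon$. For fixed $\eta>0$, only an exponentially small fraction of the sets $J$ have $\bigl||J|-m/2\bigr|>\eta m$. If $\alpha<1/2$, then $\lambda_{\min}(M_{JJ})=1-\|Q_J\|^2=\mu(J^c)$, and Lemma 3 applies.

If $\alpha>1/2$, choose $\beta\in(1/2,\alpha)$ with $g(\beta)>t$. A set $J$ with $|J|\le\beta m$ lies in a set $K$ of size $\lfloor\beta m\rfloor$. The matrix $P_{KK}$ is almost surely nonsingular, and $\lambda_{\min}(P_{JJ})\ge\lambda_{\min}(P_{KK})$. So (R2) applies. □

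**Theorem 2** *Consider the random model of this section, and let $0<\varepsilon<1-\rho_\alpha$.*

*(a) Let $\alpha<1/2$. There are $C,c>0$, depending only on $\alpha$, $\varepsilon$ and the law of the entries, such that for large $m$ the following holds with probability at least $1-e^{-cm}$. The system is inconsistent, (1.1) has a unique solution $x^*$, and for all $x_0$ and all $k\ge0$,*

$$\|y_k-y^*\|\le\|A(x_k-x^*)\|\le C(\rho_\alpha+\varepsilon)^k\|y_0-y^*\|. \tag{3.3}$$

*In addition, some starting point satisfies*

$$\|y_k-y^*\|\ge(\rho_\alpha-\varepsilon)^k\|y_0-y^*\|>0\quad\text{for all }k\ge0. \tag{3.4}$$

*(b) If $\alpha<1/2$, then $\rho(A)\to1$ in probability.*

*(c) If $\alpha>1/2$, then with probability tending to one the system is consistent for every right-hand side, and $\rho(A)\le\rho_\alpha+\varepsilon$.*

*Proof* We begin with (a). Put $q=\rho_\alpha+\varepsilon$ and $L=1+(1-q)^{-1/2}$.

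*The structure of the solution.* Let $\eta,\tau>0$ be constants to be chosen. For $\bigl||J|-m/2\bigr|\le\eta m$, let $B_J$ be the invariant event on which the following hold.

(i) $|\mu(K)-\lambda_\alpha|\le\varepsilon$ whenever $K$ is obtained from $J$, or from $J^c$, by deleting at most $2\eta m$ indices.

(ii) $\|r^J\|\le2L\sqrt m$ and $\|Ax^J\|\le2L\sqrt m$.

(iii) At most $\eta m$ entries of $r^J$ have modulus at most $\tau$.

Choose $\eta\le\eta_0/3$ so small that (i) involves at most $2e^{c_1m/2}$ sets. Then $|J|>n$ for large $m$, and by Lemma 3, (i) fails with exponentially small probability.

Condition on a matrix $A$ that satisfies (i). Then

$$\|Ax^J\|\le\mu(J)^{-1/2}\|A_Jx^J\|\le(1-q)^{-1/2}\|b\|,$$

so $W$ and $I-W$ have norms at most $L$. By (R3), $\|b\|\le2\sqrt m$ outside an exponentially small event. This gives (ii).

By (3.1) and (i), the coefficient of $b_i$ in $r_i^J$ is at least $1-q$. Hence $r_i^J$ has a conditional density bounded by a constant $D_0$. Define

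$$\Psi(b)=\sum_{i=1}^m\min\{1,(2-|r_i^J|/\tau)_+\}.$$

This function bounds the number of entries counted in (iii). Its conditional mean is at most $4\tau D_0m$, and its Lipschitz constant is at most $L\sqrt m/\tau$. Take $\tau=\eta/(8D_0)$. Then (R3) shows that $\Psi\le\eta m$ outside an exponentially small event.

These estimates are uniform in $J$, and the sets $J$ under consideration form all but an exponentially small fraction of the subsets. By (3.2), outside an exponentially small event, $G_J\cap B_J$ occurs for some $J$. By Lemma 5 we may also assume that

$$\|Q^Tz\|^2\le\kappa\|z\|^2\quad\text{for all }z\ge0,\qquad\kappa=q-\varepsilon/2. \tag{3.5}$$

Fix such data, and put $x^*=x^J$ and $r^*=r^J$. The system is inconsistent since $y^*\neq0$. The rest of the proof of (a) is deterministic.

*The iteration map.* Introduce coordinates $\xi$ by $A(x-x^*)=Q\xi$, and put $y(\xi)=(r^*-Q\xi)_+$. Then $\|y(\xi)-y^*\|\le\|\xi\|$, which is the first inequality in (3.3). One iteration is the map

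$$T\xi=\xi+Q^Ty(\xi),\qquad T0=0.$$

For any two points, $y(\xi)-y(\xi')=-DQ(\xi-\xi')$, where $D$ is a diagonal matrix with entries in $[0,1]$. Hence

$$T\xi-T\xi'=(I-Q^TDQ)(\xi-\xi'), \tag{3.6}$$

and $T$ is nonexpansive. Put $a=\tau\sqrt\eta$ and $R=\max\{a,4L/\varepsilon\}$. We distinguish three regions.

*The inner region $\|\xi\|\le a\sqrt m$.* Here at most $\eta m$ entries of $Q\xi$ exceed $\tau$ in modulus. By (iii), the set

$$K=\{i\in J\mid r_i^*>\tau,\ |(Q\xi)_i|\le\tau\}$$

omits at most $2\eta m$ indices of $J$. In (3.6), with $\xi'=0$, we may take $D_{ii}=1$ on $K$. By (i), the eigenvalues of $Q^TDQ$ then lie in $[1-q,1]$. Thus $\|T\xi\|\le q\|\xi\|$.

*The outer region $\|\xi\|\ge R\sqrt m$.* Let $z=(Q\xi)_+$. By (3.5),

$$\|z\|^2=z^TQ\xi\le\sqrt\kappa\,\|z\|\,\|\xi\|,$$

and a second use of (3.5) gives $\|Q^Tz\|\le\kappa\|\xi\|$. Since $Q^Tz=\xi+Q^T(-Q\xi)_+$, we have

$$\|T\xi-Q^Tz\|\le\|r^*\|\le2L\sqrt m\le\tfrac\varepsilon2\|\xi\|.$$

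So again $\|T\xi\|\le q\|\xi\|$.

*The middle region $a\sqrt m<\|\xi\|<R\sqrt m$.* Let $\xi'$ be the positive multiple of $\xi$ of norm $a\sqrt m$. Then

$$\|T\xi\|\le\|T\xi'\|+\|\xi-\xi'\|\le\|\xi\|-(1-q)a\sqrt m. \tag{3.7}$$

The norms $\|\xi_k\|$ are nonincreasing. So at most $N=R/((1-q)a)$ iterations start in this region, and therefore

$$\|\xi_k\|\le q^{k-N}\|\xi_0\|. \tag{3.8}$$

In all three regions $\|T\xi\|\le(1-1/N)\|\xi\|$. Since $Q^Ty^*=0$, this implies

$$\|y(\xi)-y^*\|\ge\|T\xi-\xi\|\ge\|\xi\|/N.$$

Hence $x^*$ is unique, and (3.3) holds with $C=Nq^{-N}$.

To obtain (3.4), let $\xi_0$ be an eigenvector of $Q_J^TQ_J$ for the eigenvalue $\mu(J)$, with $0<\|\xi_0\|<\min_i|r_i^*|$. The signs of the residuals then never change. Consequently

$$\xi_k=(1-\mu(J))^k\xi_0\quad\text{and}\quad\|y_k-y^*\|=\sqrt{\mu(J)}\,\|\xi_k\|.$$

By (i), $\mu(J)>0$ and $1-\mu(J)\ge\rho_\alpha-\varepsilon$. This completes (a).

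For (b), fix $\alpha<\beta<\beta'<1/2$ and $\delta>0$. Apply the count of Lemma 4 to the first $\lfloor2\beta m\rfloor$ inequalities. Use the sets $J$ with $n<|J|\le\beta'm$, and the invariant events $\{\mu(J)\le g(\beta')+\delta\}$, where $\mu$ still refers to the whole matrix. These sets form a fraction $1-o(1)$ of all subsets of the chosen rows. By monotonicity and (R2), the events have probability $1-o(1)$, uniformly in $J$.

So, with probability tending to one, some $J$ with $0<\mu(J)\le g(\beta')+\delta$ is the exact support of a vector in $\mathbb Y$. Every positive eigenvalue of $P_{JJ}$ is then admissible. Thus $\lambda(A)\le g(\beta')+\delta$. Since $g(\alpha)=0$, this bound can be made arbitrarily small.

For (c), Lemma 5 gives $\mathbb Y=\{0\}$ with probability tending to one. Then $y^*=0$ for every $b$. The vector $u$ in (2.4) must be nonnegative, so the same lemma gives $\lambda(A)\ge\lambda_\alpha-\varepsilon$. □

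## 4 The hybrid algorithm and a doubled step

An iteration of the hybrid algorithm in [4] consists of $\max\{33,(m+n)/4\}$ fixed matrix iterations and one Newton step. The Newton step solves the least squares problem formed by the rows with nonnegative residuals, and its line search tries the unit step first. It does not increase $F$. Hence, for arbitrary data, the bound $\|y_k-y^*\|\le\Delta_k\le\rho(A)^k\Delta_0$ remains valid when $k$ counts the fixed matrix iterations. For random data much more is true.

**Corollary 1** *In the random model with $\alpha<1/2$, let $x_0=0$. There is a constant $C'$ such that, with probability tending to one, a Newton step from any $x_k$ with $k\ge C'\log m$ gives $x^*$. In particular, in exact arithmetic, the hybrid algorithm finds $x^*$ in its first iteration with probability tending to one.*

*Proof* Add to $B_J$ the invariant condition $\min_i|r_i^J|\ge m^{-2}$. Given (i), it fails with probability at most $2D_0/m$, so (3.2) still gives a probability tending to one. By (ii) and (3.8),

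$$\|r_k-r^*\|=\|\xi_k\|\le2L\sqrt m\,q^{k-N}<m^{-2}$$

for $k\ge C'\log m$. Then $r_k$ is positive on $J$ and negative elsewhere. The unit Newton step therefore leads to $x^J=x^*$. □

The proof of Theorem 2 also suggests a change that costs nothing: replace Step 2 by $x_{k+1}=x_k+2d_k$.

**Corollary 2** *Under the assumptions of Theorem 2(a), and with the same probability, the doubled iteration from $x_0=0$ satisfies*

$$\|y_k-y^*\|\le C''\sqrt m\,\Bigl(2\sqrt{\alpha(1-\alpha)}+2\varepsilon\Bigr)^k\quad\text{for all }k\ge0,$$

*where $C''$ depends only on $\alpha$, $\varepsilon$ and the law of the entries.*

*Proof* The new map satisfies (3.6) with $2Q^TDQ$ in place of $Q^TDQ$, so it is still nonexpansive. In the inner region we may also take $D_{ii}=0$ on the set

$$K'=\{i\notin J\mid r_i^*<-\tau,\ |(Q\xi)_i|\le\tau\}.$$

Applying (i) to both $K$ and $K'$ places the eigenvalues of $Q^TDQ$ in $[1-q,q]$. So in this region the norm is reduced by the factor $2q-1=2\sqrt{\alpha(1-\alpha)}+2\varepsilon$.

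Outside it, the argument of (3.7) shows that each step reduces the norm by at least $2(1-q)a\sqrt m$. Since $\|\xi_0\|\le2L\sqrt m$, the inner region is reached in a bounded number of steps. □

Because $2\rho_\alpha-1<\rho_\alpha^2$, one doubled step has a better limiting factor than two ordinary steps. For $\alpha=0.1$ the factors per step are $0.6$ and $0.8$.

## 5 Concluding remarks

The worst-case rate of the fixed matrix iteration is set by the worst admissible subset of rows. For the random inconsistent systems considered here, it is set by a subset that behaves like a random half of the rows. This explains why the second rate stays away from one while the first does not.

The lower bound (3.4) is proved for a suitable starting point, not specifically for the origin. For $\alpha>1/2$ we have proved only an upper bound, and the threshold $\alpha=1/2$ is not covered.

The tables in [4] should not be used to test the constants. By (3.2) and Hoeffding's inequality, a system from our model with $m=400$ and $n=80$ is consistent with probability at most $e^{-72}$. Table 1 of [4] reports such a system as consistent, so those instances do not appear to be typical of independent symmetric entries.
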